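# Optimal joint estimation of heterogeneous graphical models for binary data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$ Ising models on the same $p$ variables whose graphs partly coincide. Guo, Cheng, Levina, Michailidis and Zhu proved that some local maximizer of a penalized pseudo-likelihood is consistent when $K$ is fixed, an incoherence condition holds and $n\gtrsim q^3\log p$, where $q$ is the number of links. For models of bounded width, we bound the error of joint estimation through a $K$-dimensional Gaussian mean problem. The bound holds for every $K$, all sample sizes and every penalty that is a sum over links, convex or not, and it is achieved after logarithmically many convex programs. If each link occurs in at most $m$ categories, the total squared error is of order $q\{\log p+m\log(\mathrm eK/m)\}/n$. We also obtain the optimal sample size for recovering all $K$ graphs when degrees are bounded. When the union graph has bounded degree, we determine the minimax risk for every star-shaped pattern of sharing.

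## 1. Introduction

Roll call votes can be sorted by subject, and the alliances among legislators on one subject resemble those on another without being identical. A finer sorting makes each category more homogeneous but leaves fewer votes in it. It is therefore important to know how small the categories may be when their networks are estimated together.

Guo et al. (2015) modeled each category by an Ising model and tied the models together with a two-level penalty. Their main theorem gives a local maximizer that selects all the graphs correctly and has squared error $O(q\log p/n)$. It assumes a fixed number of categories, a minimum signal, eigenvalue and incoherence conditions, and $n\gtrsim q^3\log p$. It does not identify the local maximizer, and its rate shows no gain over separate estimation.

For a single model, incoherence is now known to be unnecessary [Bresler (2015), Vuffray et al. (2016), Klivans and Meka (2017), Wu, Sanghavi and Dimakis (2019)]. Used category by category, these methods need order $\log p$ observations in each one. On graphs of bounded degree, the best of their bounds is of order $(\log p)/n$ per parameter. The entropy bounds of Dagan et al. (2021) allow general constraints, but also carry a logarithm per parameter. For several Ising models, Xie and Honorio (2022) recover the union graph by pooling, under incoherence and a centering assumption on random parameters. Kim and Park (2026) study transfer to one target model under curvature and local-solution conditions.

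More is known for linear models. Lounici et al. (2009) quantified the gain from a common support. Optimal rates under two levels of sparsity were found by Abramovich and Grinshtein (2013) for Gaussian means, and by Cai, Zhang and Zhou (2022) and Zhang et al. (2023) for regression. Liu et al. (2025) treat exact recovery, and Li and Li (2026) treat shared coefficient values. These are the closest counterparts of our Theorems 2 and 3. The regression results concern particular patterns of sharing and place conditions on the design.

Our aim is to obtain optimal guarantees for Ising models from a bound on the width alone. The table gives the results for equal sample sizes and bounded degree, when every link occurs in $m$ categories. For exact recovery, nonzero interactions have magnitude at least $\gamma$.

| | Total squared error | Sample size for exact recovery |
|---|---|---|
| Guo et al. (2015), with $K,\gamma$ fixed and incoherence | $q\log p/n$ | $q^3\log p$ |
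| Separate estimation | $qm\log p/n$ | $\gamma^{-2}\log(pK)$ |
| This paper | $q\{\log p+m\log(\mathrm eK/m)\}/n$ | $\gamma^{-2}\{\log(qK)+(\log p)/m\}$ |

We prove matching lower bounds for the last row. Its error bound is a special case of a general comparison with Gaussian denoising, which needs no minimum signal and no minimum sample size.

Several ingredients are borrowed. Contraction for Lipschitz losses comes from Ledoux and Talagrand (1991) and van de Geer (2008), and its use with a quadratic offset follows Liang, Rakhlin and Sridharan (2015). We relax the penalty to its proximal hull [Rockafellar and Wets (1998), Carlsson (2019)], and let the curvature of the loss offset its nonconvexity, as in Loh and Wainwright (2015). These tools fit together for two reasons. Our error bound is unchanged by the relaxation, and it involves the noise of only one link at a time, so long-range dependence does no harm.

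Section 2 describes the method, Section 3 states the theorems, and Section 4 works through three examples. Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Model and estimation algorithm

### 2.1. Problem setup and separate estimation

We use the model of the theorem of Guo et al. (2015), which has no main effects. Category $k$ supplies $n_k\ge1$ observations $x_i^{(k)}$ from
$$
f_k(x)\propto\exp\Big(\sum_{j<l}\theta^{(k)}_{jl}x_jx_l\Big),\qquad x\in\{0,1\}^p,
$$
and all observations are independent. Put $\theta^{(k)}_{lj}=\theta^{(k)}_{jl}$ and $n_+=\sum_kn_k$.

The *profile* of a pair $e=\{j,l\}$ is $\theta_e=(\theta_e^{(1)},\dots,\theta_e^{(K)})$, and $m_e$ is its number of nonzero entries. A pair with $m_e>0$ is a *link*. There are $q\ge1$ links and $s=\sum_em_e$ nonzero parameters. We write $d$ for the largest degree within a category; the union graph may have much larger degree. With $|\cdot|$ the Euclidean norm, the loss is
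$$
\mathcal E=\sum_{k=1}^Kn_k\,|\hat\theta^{(k)}-\theta^{(k)}|^2 .
$$

We assume throughout:

**(W)** *Bounded width:* $\sum_{l\ne j}|\theta^{(k)}_{jl}|\le w$ for all $j$ and $k$, where $w$ is known.

The constant $w$ may be large, so no correlation decay is assumed. Set
$$
\rho=\tfrac14\mathrm e^{-w},\qquad \kappa=\tfrac14\mathrm e^{-5w/4},\qquad \sigma=\frac{18}{\rho\kappa},
$$
and rescale the profiles to $u_e=(\sqrt{n_k}\,\theta_e^{(k)}/\sigma)_{k\le K}$.

Fix a node $j$. A candidate for the row $u_j=(u_{jl})_{l\neq j}$ is an array $v=(v_{lk})$ with profiles $v_l\in\mathbb R^K$. Its coefficient vector in category $k$ is $\beta_k(v)=\sigma v_{\cdot k}/\sqrt{n_k}$. Let $\mathcal W=\{v:\max_k\|\beta_k(v)\|_1\le w\}$, and let $z_{ik}$ be $x_i^{(k)}$ without its $j$th coordinate. The scaled negative log pseudo-likelihood of node $j$ is
$$
\ell_j(v)=\frac1{3\sigma}\sum_{k,i}\Big[\log\{1+\mathrm e^{\beta_k(v)\cdot z_{ik}}\}-x^{(k)}_{ij}\,\beta_k(v)\cdot z_{ik}\Big].
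$$
Minimizing $\ell_j$ over $\mathcal W$ treats the categories separately.

### 2.2. Joint estimation with a general penalty

A *penalty* is any function $\omega:\mathbb R^K\to[0,\infty]$ with $\omega(0)=0$. Define
$$
M(y)=\inf_t\{\tfrac12|y-t|^2+\omega(t)\},\qquad
\tilde\omega(t)=\sup_y\{M(y)-\tfrac12|y-t|^2\}.
$$
Thus $M$ is the optimal value of a penalized Gaussian mean problem, and $\tilde\omega$ is the proximal hull of $\omega$. The definitions give
$$
0\le\tilde\omega\le\omega,\qquad \tfrac12|y-t|^2+\tilde\omega(t)\ge M(y). \tag{2.1}
$$
Moreover, $\tilde\omega(t)+|t|^2/2$ is a supremum of affine functions, so it is convex. For a row we write $\omega(v)=\sum_l\omega(v_l)$, and likewise for $\tilde\omega$.

### 2.3. Algorithm and model selection

*Step 1.* For each node $j$, set $v_j^{[0]}=0$.

*Step 2.* For $t=1,\dots,T=\lceil\log_2(pn_+)\rceil$, let $v_j^{[t]}$ minimize over $\mathcal W$, to within $1/p$, the convex function
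$$
\ell_j(v)+\tilde\omega(v)+\tfrac12|v-v_j^{[t-1]}|^2 .
$$

*Step 3.* Average the two estimates of each profile and undo the rescaling. The result is $\hat\theta$.

If $\omega$ is bounded, $\tilde\omega(t)$ is the maximum of a concave function over the ball $|y-t|^2\le2\sup\omega$. The ellipsoid method then carries out the algorithm in polynomial time, provided the $K$-dimensional problem defining $M$ can be solved in polynomial time.

A useful class of penalties follows Birgé and Massart (2001). Given a finite family $\mathcal V$ of affine subspaces of $\mathbb R^K$ with weights $L_V\ge0$, put
$$
\omega(t)=\min\{\dim V+2L_V:\ V\in\mathcal V,\ t\in V\}\qquad(t\ne0), \tag{2.2}
$$
with $\min\emptyset=\infty$.

## 3. Theoretical properties

Unless stated otherwise, constants depend only on $w$. Let $g\sim N(0,I_K)$. When $\omega(c)<\infty$, define
$$
\Gamma(c)=\tfrac12|g|^2+\omega(c)-M(c+g)
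=\omega(c)+\sup_t\{\langle g,t-c\rangle-\tfrac12|t-c|^2-\omega(t)\}.
$$
This is the amount by which $c$ fails to minimize the Gaussian criterion when $c+g$ is observed.

**Theorem 1 (Gaussian comparison).** *Assume (W), and let $\omega$ be any penalty. Let $(c_e)$ be fixed profiles of finite penalty whose rows lie in $\mathcal W$, and put $A=\sum_{j,k}(\sum_l|c_{jl,k}-u_{jl,k}|)^2$. For all numbers $b_e\ge0$,*
$$
\mathbb E\Big(\frac{\mathcal E}{\sigma^2}-4\sum_eb_e-\sigma A-3\Big)_+\le4\sum_e\mathbb E\{\Gamma(c_e)-b_e\}_+ ,
$$
*where the sums run over all pairs. The same bound holds for every global minimizer of $\sum_j\{\ell_j(v_j)+\omega(v_j)\}$ over symmetric arrays with rows in $\mathcal W$.*

In particular, $\mathbb E\mathcal E\le\sigma^2\{3+4\sum_e\mathbb E\Gamma(u_e)\}$.

**Theorem 2 (Parameter estimation).** *Assume (W). Use the penalty (2.2), with $\mathbb R^K\in\mathcal V$ and $\sum_V\mathrm e^{-L_V}\le p^{-3}$. Then*
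$$
\mathcal E\le\sigma^2\Big\{5+8\sum_e\omega(u_e)\Big\}
$$
*both in expectation and with probability at least $1-4/p$. In particular, one polynomial-time estimator, which depends on the model only through $w$, satisfies*
$$
\mathcal E\le C\sum_{e:\,m_e>0}\Big\{\log p+m_e\log\frac{\mathrm eK}{m_e}\Big\} \tag{3.1}
$$
*in both senses, for all $p$, $K$ and $n_1,\dots,n_K$.*

For structure selection we use $\omega(t)=L\,1\{t\ne0\}+a\|t\|_0$. After averaging in Step 3, we set to zero all rescaled entries of magnitude below $\frac32\sqrt a$. We require:

**(S)** *Signal strength:* every nonzero parameter satisfies $n_k(\theta^{(k)}_e)^2\ge16\sigma^2a$, and every link satisfies $\sum_kn_k(\theta_e^{(k)})^2\ge16\sigma^2L$.

**Theorem 3 (Structure selection).**

(i) *Let $0<\delta<1$. Assume (W) and (S), with $a\ge C\{d+\log(qK/\delta)\}$ and $L\ge C\log(p/\delta)$ for a sufficiently large $C$. On an event $\Omega$ of probability at least $1-\delta$, all $K$ graphs and all signs are recovered. Moreover, $\mathbb E(\mathcal E1_\Omega)\le\sigma^2(5+s/2)$.*

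(ii) *Let $n_k=n$, $1\le m<K$, $q\le p/2$, $\min(p,qK)\ge4$ and $0<\gamma\le w$. Consider the models with at most $q$ disjoint links, each present in at least $m$ categories, whose nonzero parameters equal $\gamma$. If a procedure recovers all $K$ graphs with probability at least $3/4$ in each such model, then*
$$
n\gamma^2\ge\log(qK)+(\log p)/m .
$$

By part (i), with suitable $a$ and $L$, the condition $n\gamma^2\gtrsim d+\log(qK)+(\log p)/m$ suffices at a fixed confidence level. The two parts agree unless $d$ is the dominant term.

The last theorem allows a general pattern of sharing. Fix an integer $D\geq1$. Let $\mathcal A\subset[-w/D,w/D]^K$ be compact and star-shaped, meaning that $\tau\mathcal A\subset\mathcal A$ for $0\le\tau\le1$. Let $\mathcal C$ be the class of models whose profiles lie in $\mathcal A$ and whose union graph has at most $q$ links and degree at most $D$. Put
$$
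\mathcal T=\{(\sqrt{n_k}\,t_k)_k:t\in\mathcal A\},\qquad r=\max_{t\in\mathcal T}|t|,\qquad
R=\inf_{\hat t}\sup_{t\in\mathcal T}\mathbb E|\hat t(t+g)-t|^2 .
$$

**Theorem 4 (Minimax risk).** *For $1\le q\le Dp/2$ and all $K,n_1,\dots,n_K$,*
$$
\inf_{\hat\theta}\sup_{\mathcal C}\mathbb E\mathcal E\asymp q\,\min\{r^2,\ R+\log p\},
$$
*with constants depending only on $w$ and $D$. The rate is attained by the zero estimator or by the algorithm of Section 2.3.*

Thus a link costs $\log p$ to locate, and its profile costs what it would in Gaussian noise. A rate of similar form is known for sparse additive regression [Raskutti, Wainwright and Yu (2012)].

We now relate (W) to the conditions of Guo et al. (2015). Their condition (B) bounds the information matrix on the true links from below by $\tau_{\min}$. Its diagonal entry for a link $\{j,l\}$ is
$$
\mathbb E\{X_l\operatorname{Var}(X_j\mid X_{-j})+X_j\operatorname{Var}(X_l\mid X_{-l})\}\le\tfrac54\mathbb EX_l .
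$$
Condition (B) also bounds the form $\sum_j\mathbb E(\sum_l\delta_{jl}X_l)^2$ by $\tau_{\max}|\delta|^2$ on the true links. Taking $\delta$ to be the indicator of the links at one node gives $d\le2\tau_{\max}/\tau_{\min}^2$.

Hence their assumptions imply (W) once their upper bound on individual interactions is also imposed on common ones. In that setting, Theorem 3 removes incoherence, replaces $n\gtrsim q^3\log p$ by $n\gtrsim\log p$, and gives squared error $O_P(q/n)$.

## 4. Examples

*Example 1: Shared supports.* Let $\mathcal V$ consist of the nonzero coordinate subspaces, with $L_V=3\log p+m+m\log(\mathrm eK/m)$ when $\dim V=m$. Since $\binom Km\le(\mathrm eK/m)^m$, the weight condition of Theorem 2 holds. The value $M(y)$ is found by sorting the $|y_k|$. This gives (3.1).

Now let $n_k=n$, and let $\mathcal A$ consist of the $m$-sparse vectors in $[-w/D,w/D]^K$. The classical lower bound for sparse Gaussian means is $R\gtrsim\min\{nm,m\log(\mathrm eK/m)\}$. By Theorems 2 and 4, the minimax value of $\sum_k\mathbb E|\hat\theta^{(k)}-\theta^{(k)}|^2$ is of order
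$$
q\,\min\Big\{m,\ \frac{\log p+m\log(\mathrm eK/m)}n\Big\}.
$$
If $m\asymp K\gtrsim\log p$, the error per nonzero parameter is $O(1/n)$, even when $n$ is far smaller than $\log p$.

*Example 2: Ordered categories.* Let the categories be time points, as in Kolar et al. (2010), with one observation each. Let $\mathcal V$ consist of the spaces of profiles that are constant between $h$ specified change points, $0\le h<K$, with $L_V=3\log p+1+h\log K$. The weight condition holds because $(1+1/K)^{K-1}\le\mathrm e$, and dynamic programming computes $M$. If the links change $H$ times in total, each at its own unknown times, Theorem 2 gives
$$
\mathcal E\le C(q\log p+H\log K).
$$

*Example 3: The original penalty.* For $n_k=n$, the criterion of Guo et al. (2015) with tuning parameter $\lambda$ is equivalent to the symmetric criterion of Theorem 1 with
$$
\omega(t)=\nu\|t\|_1^{1/2},\qquad \nu=n^{3/4}\lambda/(6\sqrt\sigma).
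$$
Choose $\lambda$ so that $x:=\nu^{4/3}=24(K+\log p)$. Since $y/2+\nu y^{-1/2}\ge\sqrt x$ for $y>0$, we have $\Gamma(0)\le|g|^21\{|g|^2>x\}$. The expectation of this bound is at most $8\cdot2^{K/2}\mathrm e^{-x/8}\le p^{-3}$. For any $c$, subadditivity of $\omega$ gives
$$
\Gamma(c)\le\sup_{y\ge0}\{|g|y-y^2/2+\nu K^{1/4}\sqrt y\}\le|g|^2+K^{1/3}x .
$$
Apply Theorem 1 with $c=u$, taking $b_e=2K^{1/3}x$ on links and $b_e=0$ elsewhere. With probability at least $1-2/p$, every global maximizer among models of width at most $w$ satisfies
$$
\mathcal E\le CqK^{1/3}(K+\log p).
$$
For fixed $K$ this is the original rate, now under (W) alone.

## 5. Concluding remarks

Under bounded width, a penalty for joint estimation can be designed and analyzed in a $K$-dimensional Gaussian problem. Its nonconvexity adds no computational difficulty beyond solving that problem.

Some limitations remain. The width bound must be known, and the constants are exponential in it and not optimized. The selection procedure is tuned using upper bounds on $d$ and $q$, and we do not show that the term $d$ in Theorem 3 is needed. Finally, for a general set $\mathcal A$, the penalty used for Theorem 4 involves a net that may be exponentially large in $K$.

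## Appendix: Proofs

Part I states six propositions and deduces the theorems. Part II proves the propositions. For a row $c\in\mathcal W$ of finite penalty, define
$$
G_j(c)=\sup_{v\in\mathcal W}\big\{|v-c|^2-\ell_j(v)+\ell_j(c)-\tilde\omega(v)+\omega(c)\big\}\ \ge0 .
$$

### Part I: Propositions and proofs of Theorems 1–4

Proposition 1 reduces the analysis of the algorithm to bounding $G_j$. Propositions 2 and 3 do this at a fixed point. Proposition 4 does it at the oracle estimator, a choice of center borrowed from Fan, Xue and Zou (2014). Propositions 5 and 6 are used for Theorem 4.

**Proposition 1.** *For every data set and every $c\in\mathcal W$ of finite penalty, $|v_j^{[T]}-c|^2\le2G_j(c)+3/p$.*

**Proposition 2.** *Let $c\in\mathcal W$ be nonrandom with finite penalty, and put $A_j=\sum_k(\sum_l|c_{lk}-u_{jl,k}|)^2$. For all $b_l\ge0$,*
$$
\mathbb E\Big\{G_j(c)-\frac{\sigma A_j}{12}-\sum_lb_l\Big\}_+\le\sum_l\mathbb E\{\Gamma(c_l)-b_l\}_+ .
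$$

**Proposition 3.** *Let $\omega$ be given by (2.2), with all $L_V\ge3\log p$. If $\omega(c)<\infty$ and*
$$
\sum_V\exp\{-L_V-\operatorname{dist}^2(c,V)/8\}\le p^{-3},
$$
*then $\mathbb E\{\Gamma(c)-2\omega(c)\}_+\le2p^{-3}$.*

**Proposition 4.** *In the setting of Theorem 3(i), let $c_j$ minimize $\ell_j$ among the elements of $\mathcal W$ that vanish wherever $u_j$ does. There is an event $\Omega$ of probability at least $1-\delta$ on which $\sum_jG_j(c_j)\le1$ and all entries of all $c_j-u_j$ have magnitude at most $\sqrt a$. Moreover, $\mathbb E(1_\Omega\sum_j|c_j-u_j|^2)\le s/2$.*

**Proposition 5.** *If $r>0$, there is a number $\varepsilon_*>0$ with $\varepsilon_*^2\ge\min(r^2,\log2)$ such that:*

(i) *$\mathcal T$ contains $N\ge\exp(\varepsilon_*^2/4)$ points, at mutual distances at least $\varepsilon_*/8$, in a ball of radius $\varepsilon_*/4$.*

(ii) *For $\varepsilon=\max(2\varepsilon_*,1)$, there is a finite $\varepsilon$-net $\mathcal N\subset\mathcal T$ containing $0$ such that $\sum_{t\in\mathcal N}\mathrm e^{-\alpha|t-c|^2}\le\exp(C_\alpha\varepsilon^2)$ for all $c$ and all $\alpha>0$. Here $C_\alpha$ depends only on $\alpha$.*

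(iii) *$R\asymp\varepsilon_*^2$, with absolute constants.*

**Proposition 6.** *If $r>0$, the minimax risk over $\mathcal C$ is at least an absolute constant times $(q/D)\{\varepsilon_*^2+\min(r^2,\log p)\}$.*

*Proof of Theorem 1.* Let $v_j$ be the rows of either estimator. We claim that
$$
\sum_j|v_j-c_j|^2\le2\sum_jG_j(c_j)+3 .
$$
For the algorithm this is Proposition 1. For a symmetric minimizer, $\tilde\omega\le\omega$ gives
$$
|v_j-c_j|^2\le G_j(c_j)+\{\ell_j(v_j)+\omega(v_j)-\ell_j(c_j)-\omega(c_j)\},
$$
and the terms in braces have a nonpositive sum.

Since $\sum_j|c_j-u_j|^2\le A$, convexity yields
$$
\mathcal E/\sigma^2\le\tfrac12\sum_j|v_j-u_j|^2\le2\sum_jG_j(c_j)+3+A .
$$
Now apply Proposition 2, noting that each pair occurs in two rows and that $1+\sigma/6\le\sigma$. ∎

*Proof of Theorem 2.* The weight condition implies the hypotheses of Proposition 3. Theorem 1 with $c=u$ and $b_e=2\omega(u_e)$ gives
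$$
\mathbb E\Big\{\mathcal E/\sigma^2-8\sum_e\omega(u_e)-3\Big\}_+\le4/p .
$$
This proves the bound in expectation, and Markov's inequality proves it in probability. The weights of Example 1 give (3.1). ∎

For the lower bounds, note that the log partition function has second derivative $\operatorname{Var}(X_jX_l)\le1/4$ in $\theta_{jl}$. Hence two models that differ by $x$ in one parameter satisfy
$$
\mathrm{KL}\le x^2/8. \tag{A.1}
$$
Disjoint links give independent pairs of variables, over which divergences add.

*Proof of Theorem 3.* (i) On $\Omega$, Propositions 1 and 4 give $\sum_j|v_j^{[T]}-c_j|^2\le5\le a$. By (S), nonzero entries of $u$ have magnitude at least $4\sqrt a$. Their estimates from both endpoints therefore have the correct sign and magnitude at least $2\sqrt a$. All other estimates have magnitude at most $\sqrt a$. Averaging and thresholding recover the signed supports, and
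$$
\mathcal E/\sigma^2\le\tfrac12\sum_j|v_j^{[T]}-u_j|^2\le5+\sum_j|c_j-u_j|^2 .
$$
The last claim of Proposition 4 completes part (i).

(ii) By Fano's inequality, identifying one of $N\ge4$ equally likely hypotheses with probability $3/4$ requires mutual information at least $(\log N)/4$.

First place a single link at an unknown pair in the first $m$ categories. Comparison with the empty model through (A.1) gives $nm\gamma^2/8\ge(\log p)/4$. Next fix $q$ disjoint links present in all categories, and delete one of the $qK$ parameters. Comparison with the model before deletion gives $n\gamma^2/8\ge\log(qK)/4$. Averaging the two lower bounds on $n\gamma^2$ proves the claim. ∎

*Proof of Theorem 4.* We may assume $r>0$. The lower bound follows from Propositions 5(iii) and 6. The zero estimator has loss at most $qr^2$.

For the other upper bound, let $\mathcal V$ consist of the nonzero points of $\mathcal N/\sigma$, viewed as affine subspaces of dimension zero. Give each the weight $3\log p+C_\alpha\varepsilon^2$, with $\alpha=1/(8\sigma^2)$. By Proposition 5(ii), Proposition 3 applies.

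Let $c_e$ be a point of $\mathcal N/\sigma$ nearest to $u_e$. It vanishes when $u_e$ does and corresponds to a profile in $\mathcal A$, so the rows of $c$ lie in $\mathcal W$. By the Cauchy–Schwarz inequality, $A\le2Dq\varepsilon^2/\sigma^2$. Theorem 1 with $b_e=2\omega(c_e)$ gives
$$
\mathbb E\mathcal E\lesssim q(\varepsilon^2+\log p)\lesssim q(R+\log p).\qquad∎
$$

### Part II: Proofs of propositions

We begin with three lemmas. Variance bounds like the first follow from the conditioning method of Dagan et al. (2021). The direct proof below uses the screening functions of Vuffray et al. (2016).

**Lemma 1.** *Under (W), $\operatorname{Var}(b\cdot X)\ge\kappa|b|^2$ for every $b\in\mathbb R^p$, in every category.*

*Proof.* The spins $Y_j=2X_j-1$ form an Ising model with couplings $J_{jl}=\theta_{jl}/4$ and local fields $H_j=\frac12\sum_l\theta_{jl}X_l$. Put $Q_j=Y_j\mathrm e^{-Y_jH_j}$. Given $X_{-j}$, the variable $Q_j$ has mean $0$ and second moment $1$, and $Q_jY_j$ has mean $1/\cosh H_j\ge\mathrm e^{-w/2}$. Hence
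$$
\operatorname{Cov}(b\cdot Y,\,b\cdot Q)\ge\mathrm e^{-w/2}|b|^2 .
$$

Given all other spins, $(Y_j,Y_l)$ has mass function $Z^{-1}\exp(\alpha y_j+\alpha'y_l+J_{jl}y_jy_l)$, where $Z\ge4$ by Jensen's inequality. Multiplying by $Q_jQ_l$ leaves $Z^{-1}y_jy_l\exp(-J_{jl}y_jy_l)$, which sums to $-4Z^{-1}\sinh J_{jl}$. Thus $|\mathbb EQ_jQ_l|\le\sinh|J_{jl}|$, and
$$
\mathbb E(b\cdot Q)^2\le\{1+\sinh(w/4)\}|b|^2\le\mathrm e^{w/4}|b|^2 .
$$
The Cauchy–Schwarz inequality gives $\operatorname{Var}(b\cdot Y)\ge\mathrm e^{-5w/4}|b|^2$. Divide by $4$. ∎

**Lemma 2.** *Fix $j$ and a nonrandom $c\in\mathcal W$. Let $\phi(\cdot,x)$ be 1-Lipschitz on $[-w,w]$ for every $x$, and put*
$$
\phi_{ik}(v)=\phi(\beta_k(v)\cdot z_{ik},x_i^{(k)})-\phi(\beta_k(c)\cdot z_{ik},x_i^{(k)}),\qquad
U(v)=\frac1{3\sigma}\sum_{k,i}\{\mathbb E\phi_{ik}(v)-\phi_{ik}(v)\}.
$$
*Let each $\psi_l:\mathbb R^K\to(-\infty,\infty]$ be nonrandom, bounded below and finite at $c_l$. Then*
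$$
\mathbb E\Big[\sup_{v\in\mathcal W}\Big\{U(v)-\sum_l\psi_l(v_l)\Big\}\Big]_+\le\sum_l\mathbb E\Big[\sup_t\{\langle g,t-c_l\rangle-\psi_l(t)\}\Big]_+ .
$$

*Proof.* The integrand on the left is convex in $U$. By symmetrization, the expectation does not decrease when $U$ is replaced by $\frac2{3\sigma}\sum\epsilon_{ik}\phi_{ik}$, with independent random signs $\epsilon_{ik}$.

Condition on the data. We replace each $\phi_{ik}(v)$ in turn by $\{\beta_k(v)-\beta_k(c)\}\cdot z_{ik}$. Let $f$ and $f'$ be the old and new term, including the factor $2/(3\sigma)$. Let $B$ collect all other terms, with their signs fixed. Put $a_\pm=\sup(B\pm f)$ and $a'_\pm=\sup(B\pm f')$.

Since $|f(v)-f(\bar v)|\le|f'(v)-f'(\bar v)|$, we have $a_++a_-\le a'_++a'_-$. Since $|f|\le|f'|$, we have $\max a_\pm\le\max a'_\pm$. The identity $(x)_++(y)_+=\max(0,x,y,x+y)$ now shows that the replacement does not decrease the expectation.

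The process has become $\sum_l\langle\zeta_l,v_l-c_l\rangle$, where $\zeta_{lk}=\frac23n_k^{-1/2}\sum_i\epsilon_{ik}x^{(k)}_{il}$. Dropping the constraint $v\in\mathcal W$ bounds the integrand by
$$
\sum_l\Big[\sup_t\{\langle\zeta_l,t-c_l\rangle-\psi_l(t)\}\Big]_+ .
$$
Each summand is a convex function of a single $\zeta_l$. Write $\epsilon_{ik}=\sqrt{\pi/2}\,\mathbb E(g_{ik}\mid\operatorname{sgn}g_{ik})$, with independent standard normal $g_{ik}$. By Jensen's inequality, we may replace $\zeta_l$ by a centered Gaussian vector with independent coordinates of variance at most $2\pi/9<1$. Adding independent Gaussian noise and using Jensen's inequality again replaces it by $g$. ∎

The third lemma is a standard variational form of Fano's inequality; see Zhang (2006).

**Lemma 3.** *Let a random vector $\tau$ have mutual information $I$ with the data. For every estimator $\hat\tau$ and every $\beta>0$,*
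$$
\beta\,\mathbb E|\hat\tau-\tau|^2\ge-\log\sup_t\mathbb E\mathrm e^{-\beta|\tau-t|^2}-I .
$$
*If $\tau$ is uniform on $N\ge2$ points at mutual distances at least $\Delta$, and $I\le(\log N)/6$, then $\mathbb E|\hat\tau-\tau|^2\ge\Delta^2/48$.*

*Proof.* Apply the Donsker–Varadhan inequality to the posterior and the prior, and average over the data. For the second claim take $\beta=8\Delta^{-2}\log N$. At most one point is closer than $\Delta/2$ to $t$, so the supremum is at most $N^{-1}+N^{-2}\le N^{-1/3}$. ∎

*Proof of Proposition 1.* Compare the objective of Step 2 at $v=v_j^{[t]}$ and at $c$. By (2.1),
$$
\ell_j(v)+\tilde\omega(v)\le\ell_j(c)+\omega(c)+\tfrac12|v_j^{[t-1]}-c|^2+1/p .
$$
Therefore $|v_j^{[t]}-c|^2\le G_j(c)+1/p+\frac12|v_j^{[t-1]}-c|^2$. Iterate, starting from $|c|^2\le n_+w^2/\sigma^2\le n_+$. ∎

*Proof of Proposition 2.* On $[-w,w]$, the logistic loss is 1-Lipschitz and has second derivative in $[\rho,1/4]$. The gradient of $\mathbb E\ell_j$ vanishes at $u_j$. Lemma 1 and $\rho\kappa\sigma/6=3$ therefore give
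$$
\mathbb E\ell_j(v)-\mathbb E\ell_j(u_j)\ge3|v-u_j|^2\ge\tfrac32|v-c|^2-3A_j .
$$
Also $\mathbb E\ell_j(c)-\mathbb E\ell_j(u_j)\le\sigma A_j/24$, and $3\le\sigma/24$. With $U$ defined from the logistic loss, it follows that
$$
G_j(c)-\frac{\sigma A_j}{12}-\sum_lb_l\le\sup_{v\in\mathcal W}\Big\{U(v)-\sum_l\psi_l(v_l)\Big\},
$$
where $\psi_l(t)=\frac12|t-c_l|^2+\tilde\omega(t)-\omega(c_l)+b_l$. By (2.1),
$$
\langle g,t-c_l\rangle-\psi_l(t)=\tfrac12|g|^2+\omega(c_l)-b_l-\{\tfrac12|c_l+g-t|^2+\tilde\omega(t)\}\le\Gamma(c_l)-b_l .
$$
Lemma 2 completes the proof. ∎

*Proof of Proposition 3.* For an affine subspace $V$, let $P$ project onto its direction space, and let $h$ be the vector from $c$ to the nearest point of $V$. Then
$$
\sup_{t\in V}\{\langle g,t-c\rangle-\tfrac12|t-c|^2\}=\tfrac12|Pg|^2+\langle g,h\rangle-\tfrac12|h|^2 .
$$
Since $Ph=0$, the exponential of half this quantity has mean $2^{\dim V/2}\mathrm e^{-|h|^2/8}$. Put $X=\Gamma(c)-\omega(c)$. Summing over $\mathcal V$ and the unpenalized point $0$ gives $\mathbb E\mathrm e^{X/2}\le1+p^{-3}$.

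If $c=0$, then $X\ge0$, so $\mathbb EX_+\le2(\mathbb E\mathrm e^{X/2}-1)\le2p^{-3}$. Otherwise $\omega(c)\ge6\log p$, and the inequality $y_+\le\mathrm e^{y/2}$ gives $\mathbb E\{X-\omega(c)\}_+\le2p^{-3}$. ∎

*Proof of Proposition 4.* We suppress the node index $j$ where possible.

*Noise variables.* In category $k$, let $N_k$ be the neighborhood of $j$ and let $Z_k$ be the matrix with rows $z_{ik}$. Let $P_k$ project onto the span of the columns indexed by $N_k$. Let $\eta_k$ be the vector of residuals $x^{(k)}_{ij}-\mathbb E(x^{(k)}_{ij}\mid z_{ik})$. Define
$$
E_k=\frac{Z_k^{\mathsf T}Z_k-\mathbb EZ_k^{\mathsf T}Z_k}{\sqrt{n_k}},\qquad
h_{lk}=\max_{l'\in N_k}|(E_k)_{ll'}|,\qquad
\xi_{lk}=\frac{|(Z_k^{\mathsf T}\eta_k)_l|}{\sqrt{n_k}}+\frac{|P_k\eta_k|}\rho+h_{lk},
$$
with $h_{lk}=0$ if $N_k$ is empty.

Suppose $Y$ has independent centered coordinates, each confined to an interval of length one, and $P$ is an orthogonal projection. Hoeffding's lemma gives, for an independent standard normal vector $g'$,
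$$
\mathbb E\mathrm e^{|PY|^2}=\mathbb E\mathrm e^{\sqrt2\langle Pg',Y\rangle}\le\mathbb E\mathrm e^{|Pg'|^2/4}=2^{\operatorname{rank}(P)/2}.
$$
Apply this to $\eta_k$ given $Z_k$, and to each entry of $E_k$. With $B=18/\rho^2$, convexity gives
$$
\mathbb E\exp(2\xi_{lk}^2/B)\le\tfrac13(\sqrt2+2^{d/2}+\sqrt2\,d)\le\mathrm e^d. \tag{A.2}
$$
The same final bound holds for a standard normal variable.

Choose $C$ so large that $\pi_0:=\mathrm e^{d-a/B}\le\delta/(8BqK)$ and $\mathrm e^{-L/B}\le\delta/(8Bp^2)$. Let $\Omega_0$ be the event that $\xi_{lk}^2\le a$ for all $j$, $k$ and $l\in N_k$. Then $\mathbb P(\Omega_0^c)\le2qK\pi_0\le\delta/2$.

*The oracle.* Conditions (W) and (S) imply $|N_k|\sqrt{a/n_k}\le w/(4\sigma)\le\kappa/2$. Thus, on $\Omega_0$,
$$
\sqrt{n_k}\,|\Delta^{\mathsf T}E_k\Delta|\le\tfrac12\kappa n_k|\Delta|^2\qquad\text{for $\Delta$ supported on }N_k. \tag{A.3}
$$
Put $\delta_k=\beta_k(c)-\beta_k(u)$. The oracle problem separates over categories, so comparison with the true value gives $\frac\rho2|Z_k\delta_k|^2\le\langle\eta_k,Z_k\delta_k\rangle$. Hence $|Z_k\delta_k|\le2|P_k\eta_k|/\rho$. By Lemma 1 and (A.3), on $\Omega_0$,
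$$
|c_{\cdot k}-u_{\cdot k}|^2\le\frac{8|P_k\eta_k|^2}{\kappa\rho^2\sigma^2}\le|P_k\eta_k|^2\le a .
$$
Since $\mathbb E|P_k\eta_k|^2\le|N_k|/4$, both claims about $c_j-u_j$ hold for any event $\Omega\subset\Omega_0$. The logistic function is $\frac14$-Lipschitz, so we also have
$$
|\partial_{lk}\ell(c)|\le\frac13\Big\{\frac{|(Z_k^{\mathsf T}\eta_k)_l|}{\sqrt{n_k}}+\frac{|P_k\eta_k|}{2\rho}\Big\}. \tag{A.4}
$$

*The loss.* Work on $\Omega_0$. Split $v\in\mathcal W$ as $v'+v''$, where $v'$ is its restriction to the support of $u$. Both parts lie in $\mathcal W$, and optimality of $c$ gives $\langle\nabla\ell(c),v'-c\rangle\ge0$. With $\Delta_k=\beta_k(v)-\beta_k(c)$,
$$
\ell(v)-\ell(c)\ge\langle\nabla\ell(c),v''\rangle+\frac\rho{6\sigma}\sum_k|Z_k\Delta_k|^2 .
$$
By Lemma 1, $|Z_k\Delta_k|^2\ge\kappa n_k|\Delta_k|^2+\sqrt{n_k}\,\Delta_k^{\mathsf T}E_k\Delta_k$. We divide the last quadratic form into blocks.

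- The block on $N_k$ is bounded by (A.3).
- The two mixed blocks together have magnitude at most $4w\sigma\sum_lh_{lk}|v''_{lk}|$, because $\|\Delta_k\|_1\le2w$.
- The remaining block, summed over $k$ and multiplied by $\rho/(6\sigma)$, equals $-U(v'')$. Here $U$ is the process of Lemma 2 with center $0$ and $\phi(y,x)=\rho y^2/2$, which is 1-Lipschitz because $\rho w\le1$.

Combining these facts with (A.4) and $\rho\kappa\sigma/12=3/2$ gives
$$
\ell(v)-\ell(c)\ge\tfrac32|v-c|^2-\sum_{l,k}\xi_{lk}|v''_{lk}|-U(v''). \tag{A.5}
$$

*The penalty.* For the present penalty,
$$
M(y)=\tfrac12|y|^2-\Big\{\sum_k(y_k^2/2-a)_+-L\Big\}_+ .
$$
Define
$$
F_l(b)=\begin{cases}\sum_k(b_k^2/2-a)_+&\text{if }u_l\ne0,\\[2pt] \{\sum_k(b_k^2/2-a)_+-L\}_+&\text{if }u_l=0,\end{cases}
\qquad \Psi_l(t)=\sup_b\{\langle b,t\rangle-F_l(b)\}\ge0 .
$$
On $\Omega_0$, every entry in the support of $u$ satisfies $|c_{lk}|\ge\frac34|u_{lk}|$, and so $c_{lk}^2/2-a\ge\frac7{32}u_{lk}^2$. By (S), the sum of these quantities over a link exceeds $L$. Therefore, for every $l$ and every $b$ vanishing on the support of $u_l$,
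$$
M(c_l+b)=\omega(c_l)+\tfrac12|b|^2-F_l(b).
$$
Insert $y=c_l+b$ and $t=v_l$ in (2.1), and maximize over such $b$. Since $F_l$ is nondecreasing in each $|b_k|$, the result is
$$
\tfrac12|v_l-c_l|^2+\tilde\omega(v_l)-\omega(c_l)\ge\Psi_l(v_l''). \tag{A.6}
$$

*Conclusion.* The definition of $\Psi_l$ gives $\sum_k\xi_{lk}|t_k|-\frac12\Psi_l(t)\le\frac12F_l(2\xi_l)$. By (A.5) and (A.6), on $\Omega_0$,
$$
G_j(c)\le W_j:=\tfrac12\sum_lF_l(2\xi_l)+\sup_{v\in\mathcal W}\Big\{U(v)-\tfrac12\sum_l\Psi_l(v_l)\Big\}.
$$
The supremum is nonnegative, and Lemma 2 bounds its expectation by $\frac12\sum_l\mathbb EF_l(2g)$.

Use (A.2), the inequality $y_+\le B\mathrm e^{y/B}$ and independence across categories. For a link, $\mathbb EF_l(2\xi_l)\le KB\pi_0\le\delta/(8q)$. For any other pair,
$$
\mathbb EF_l(2\xi_l)\le B\mathrm e^{-L/B}(1+\pi_0)^K\le\delta/(4p^2).
$$
The same bounds hold with $g$ in place of $\xi_l$. Hence $\mathbb E\sum_jW_j\le\delta/2$. By Markov's inequality, $\Omega=\Omega_0\cap\{\sum_jW_j\le1\}$ has probability at least $1-\delta$. ∎

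*Proof of Proposition 5.* This is the local entropy argument of Le Cam (1973) and Birgé (1983); see Prasadan and Neykov (2024) for star-shaped sets. Let $H(x)$ be the logarithm of the largest number of points of $\mathcal T$, at mutual distances at least $x$, that fit in a ball of radius $2x$. Shrinking toward the origin shows that $H$ is nonincreasing. Put
$$
\varepsilon_*=\sup\{x>0:H(x)\ge x^2\}.
$$
Since $H(x)\ge\log2$ for $x\le r$, we have $\varepsilon_*^2\ge\min(r^2,\log2)$.

For (i), take a configuration attaining $H(\varepsilon_*/2)\ge\varepsilon_*^2/4$ and multiply it by $1/4$.

For (ii), let $\mathcal N$ be a maximal $\varepsilon$-separated subset of $\mathcal T$ containing $0$. We have $H(x)\le\varepsilon^2$ for $x\ge\varepsilon$. Thus a ball of radius $2\varepsilon$ contains at most $\mathrm e^{\varepsilon^2}$ net points. Also, the net points in a ball of radius $2^{i+1}\varepsilon$ are covered by at most $\mathrm e^{\varepsilon^2}$ balls of radius $2^i\varepsilon$. By induction, a ball of radius $2^i\varepsilon$ contains at most $\mathrm e^{i\varepsilon^2}$ net points for $i\ge1$. Since $\varepsilon\ge1$,
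$$
\sum_{t\in\mathcal N}\mathrm e^{-\alpha|t-c|^2}\le\mathrm e^{\varepsilon^2}+\sum_{i\ge1}\mathrm e^{(i+1-\alpha4^i)\varepsilon^2}\le\mathrm e^{C_\alpha\varepsilon^2}.
$$

For (iii), the uniform prior on the points in (i) has $I\le\varepsilon_*^2/32\le(\log N)/6$ in the Gaussian model. Lemma 3 gives $R\gtrsim\varepsilon_*^2$. Conversely, let $\hat t$ be the net point nearest to the observation, and let $c$ be a net point within $\varepsilon$ of the mean. Then $\frac12|\hat t-c|^2\le\langle g,\hat t-c\rangle+\varepsilon|\hat t-c|$, so
$$
\tfrac18|\hat t-c|^2\le2\varepsilon^2+X,\qquad X=\max_{t\in\mathcal N}\{\langle g,t-c\rangle-\tfrac14|t-c|^2\}.
$$
By (ii), $\mathbb E\mathrm e^{X/4}\le\exp(C_{1/32}\varepsilon^2)$, and hence $R\lesssim\varepsilon^2$. This suffices if $\varepsilon_*\ge1/2$. Otherwise $r\le\varepsilon_*$, and $R\le r^2\le\varepsilon_*^2$. ∎

*Proof of Proposition 6.* Put $h=\lfloor p/2\rfloor$ and $q'=\min(q,h)\ge q/(2D)$. We measure profiles in the coordinates of $\mathcal T$, in which $\mathcal E$ is the squared Euclidean loss.

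First fix $q'$ disjoint pairs, and draw their profiles independently and uniformly from the points in Proposition 5(i). The pairs are independent experiments. By (A.1), each has mutual information at most $\varepsilon_*^2/128\le(\log N)/6$. Lemma 3 bounds the Bayes risk below by a constant times $q'\varepsilon_*^2$. Since $\varepsilon_*^2\ge\min(r^2,\log2)$, this proves the proposition when $p$ is below any absolute constant.

For larger $p$, match $q'$ fixed nodes to distinct, uniformly random partners among $h$ other nodes, and call the resulting link set $S$. Give every link the same profile, of norm $\varrho$ with $\varrho^2=\min(r^2,\log h)$. Comparison with the empty model gives $I\le q'(\log h)/8$. Any $i\le h$ specified pairs all belong to $S$ with probability at most $(h-i)!/h!\le(\mathrm e/h)^i$.

Let $\tau$ be this random array. For a fixed array $t$, let $S_t$ be the set of pairs with $|t_e|>\varrho/2$. Then $|\tau-t|^2\ge\varrho^2|S\triangle S_t|/4$. The event $|S\triangle S_t|<q'/2$ requires $|S_t|\le3q'/2$ and $|S\cap S_t|\ge q'/2$, so its probability is at most $2^{3q'/2}(\mathrm e/h)^{q'/2}$. With $\beta=4\varrho^{-2}\log h$ and $h$ large,
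$$
\mathbb E\mathrm e^{-\beta|\tau-t|^2}\le(8\mathrm e/h)^{q'/2}+h^{-q'/2}\le h^{-q'/3}.
$$
Lemma 3 now gives Bayes risk at least $q'\varrho^2/24$. The larger of the two lower bounds proves the proposition. ∎
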